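\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\infl}{\operatorname{infl}}

\title{The Exact Price of Private Confidence Regions in High Dimensions\\ via Free Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private confidence region for an M-estimator needs a shape as well as a center. In fixed dimension the shape is asymptotically free. We determine its cost when the dimension $d$ grows with the sample size $n$. We study the Gaussian location model and Gaussian linear regression, with unknown covariance, under approximate Gaussian differential privacy with budget $\epsilon$. Suppose that $d^{3/2}/(n\epsilon)\to\tau$. For coverage near one, the smallest attainable effective diameter is $R(\tau)$ times that of the Wald ellipsoid, for an explicit function $R$. We have $\log R(\tau)\sim\tau^2/8$ for small $\tau$ and $\log R(\tau)\sim3\pi\tau/(5\sqrt{10})$ for large $\tau$, although point estimation loses nothing at any $\tau$. The lower bound covers all measurable regions. It follows from a sharp inequality in which privacy limits Voiculescu's free Fisher information of the error spectrum. An exponential mechanism on Cholesky factors attains the bound.
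\end{abstract}

\section{Introduction}

Differential privacy (DP; Dwork et al., 2006) applies to everything an analyst publishes, including statements of uncertainty. A confidence region for a vector parameter tells its reader which directions were measured well. This information comes from the data, so it must be paid for from the privacy budget.

Chen, Cho and Awan (2026) construct such regions for M-estimators under Gaussian differential privacy (GDP; Dong et al., 2022). They draw the center from an exponential mechanism, release noisy versions of the Hessian and the score covariance, and compare regions by their effective diameter. Their theory holds the dimension fixed. They leave open how the budget should be divided among the releases, and what happens when the dimension grows.

Both issues depend on a more basic question: how small can a private confidence region be? The center is cheap, since a Gaussian mean can be estimated at the non-private rate from a number of records nearly linear in $d$ (Brown et al., 2021, 2023). Estimating the covariance accurately takes about $d^{3/2}/\epsilon$ records. But a region need not be an ellipsoid, and need not come from a covariance estimate, so it is not clear that it must pay this cost.

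We show that it must, and we compute the cost. The answer is a single curve that describes the whole passage from free inference to exponentially inflated regions.

\subsection{Our Contributions}

\textbf{The Limiting Size of Optimal Regions.}
Theorem~\ref{thm:main} places the minimax inflation of a level $1-\alpha$ region asymptotically between $R(\sqrt{1-\alpha}\,\tau)$ and $R(\tau)$. The bounds meet as $\alpha\to0$. At the $95\%$ level their arguments differ by less than $3\%$. The same curve governs a model with unknown Hessian and a model with unknown score covariance.

\textbf{A Sharp Information Inequality.}
We bound the free Fisher information of the error spectrum of any private covariance estimator. We also show that a mixture of centered Gaussians is nearly Gaussian after conditioning on a few of its samples. This carries the bound from ellipsoids to arbitrary sets without losing a constant.

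\textbf{An Optimal Exponential Mechanism.}
We attain the bound by multiplying an inverse Cholesky factor by a random triangular matrix. The mechanism needs no bounds on the parameters, is private on every dataset, and spends a vanishing share of its budget on the center. It also yields exact constants for private covariance estimation.

\subsection{Related Literature}

\textbf{Uncertainty Quantification under DP.}
Karwa and Vadhan (2018) find the optimal length of private intervals for a univariate normal mean up to logarithmic factors. Multivariate procedures include those of Wang et al.\ (2019), Avella-Medina et al.\ (2023), Pandey et al.\ (2026) and Chen et al.\ (2026). We know of no published minimax theory for their volume when the covariance is unknown and the dimension grows.

\textbf{Estimation with Unknown Covariance.}
Brown et al.\ (2021, 2023) estimate a mean in Mahalanobis distance without releasing the covariance. Gaucher et al.\ (2026) give lower bounds for point estimation with fewer than $d$ records. For covariance estimation with bounded relative error, the order $d^{3/2}/\epsilon$ follows from the lower bounds of Kamath et al.\ (2022), Narayanan (2023) and Portella and Harvey (2024), and the upper bound of Brown et al.\ (2023). These results hold up to constant or logarithmic factors. Like the score attack of Cai et al.\ (2023) and its matrix version by Portella and Harvey, our lower bound correlates the output with the scores and integrates by parts. Our treatment of atypical datasets adapts propose-test-release (Dwork and Lei, 2009) and the stable weights of Brown et al.\ (2023).

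\textbf{Tools from Other Areas.}
Free Fisher information is due to Voiculescu (1993), and triangular equivariance in covariance estimation goes back to James and Stein (1961). Our test function is a product over pairs, as in the many-particle Hardy inequalities of Hoffmann-Ostenhof et al.\ (2008). Conditioning on a few extra observations is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012).

\subsection{Organization}
Section~\ref{sec:setup} describes the models and the criterion, and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} develop the lower bound and the mechanism. Section~\ref{sec:discussion} discusses limitations. The appendices contain all proofs.

\section{Background and Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The standard normal density and distribution function are $\varphi$ and $\Phi$. Cholesky factors are lower triangular with positive diagonal.

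\subsection{M-Estimation}

The dataset $D=(s_1,\dots,s_n)$ is an i.i.d.\ sample from one of two models. In both, $\theta\in\R^d$ and $V\succ0$ are unknown.
\begin{itemize}
\item[\textbf{(L)}] \textbf{Location.} $s_i\sim N_d(\theta,V)$.
\item[\textbf{(R)}] \textbf{Regression.} $s_i=(x_i,y_i)$, with $x_i\sim N_d(0,V^{-1})$ and $y_i\mid x_i\sim N(x_i^\top\theta,1)$.
\end{itemize}
Let $\hat\theta$ be the least-squares estimator. Its sandwich covariance $H^{-1}\mathcal IH^{-1}$ equals $V$ in both models. In (L) the Hessian $H$ is the identity and the score covariance $\mathcal I$ is unknown. In (R) we have $H=\mathcal I=V^{-1}$.

\subsection{Differential Privacy}

Mechanisms are defined on all finite datasets. Two datasets are neighbors if one is obtained from the other by deleting a record. Remark~\ref{rem:conventions} treats replacement of a record.

\begin{definition}[Approximate GDP; Dong et al., 2022; Pandey et al., 2026]
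Let $\Psi_\epsilon(p)=\Phi(\Phi^{-1}(p)+\epsilon)$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-GDP if, for every ordered pair of neighbors $D,D'$ and every event $A$,
\[
\Pr(\mathcal M(D)\in A)\le\Psi_\epsilon\bigl(\Pr(\mathcal M(D')\in A)\bigr)+\delta .
\]
\end{definition}

Every $\epsilon$-GDP mechanism satisfies this with $\delta=0$.

\subsection{The Size of a Private Confidence Region}

A region is a random set $\C\subseteq\R^d$ whose indicator is jointly measurable in the mechanism's output and the point. Its effective diameter is the diameter of a ball of the same volume. Since $\chi^2_{d,1-\alpha}/d\to1$, we take $\mathcal W_V=\{t:n\,t^\top V^{-1}t\le d\}$ as the Wald benchmark and define the inflation
\[
\infl(\C)=\bigl(\vol\C/\vol\mathcal W_V\bigr)^{1/d}.
\]
Let $R_d^*(\alpha)$ be the infimum of all $r$ for which some $(\epsilon,\delta)$-GDP region satisfies
\begin{equation}\label{eq:criterion}
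\Pr\nolimits_{\theta,V}\bigl(\theta\in\C\text{ and }\infl(\C)\le r\bigr)\ge1-\alpha
\qquad\text{for all }\theta\in\R^d,\ V\succ0 .
\end{equation}

\section{The Limiting Size of Optimal Regions}\label{sec:main}

\subsection{Assumptions}

Limits are taken as $d\to\infty$, with $n$ and $\delta$ depending on $d$.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{Sample Size.} The budget $\epsilon>0$ is fixed, $d/n\to0$, and $d^{3/2}/(n\epsilon)\to\tau\in(0,\infty]$.
\item[\textbf{(A2)}] \textbf{Privacy Slack.} We have $n\delta=o(d)$, and $\delta\ge d^{-A}$ for some fixed $A$.
\end{itemize}
The first part of (A2) prevents a mechanism from publishing order $d$ records outright. The second part is used only for the upper bound. The choice $\delta=n^{-2}$ satisfies both.

\subsection{The Inflation Curve}

For $\hat V\succ0$, the \emph{error spectrum} $\nu(\hat V,V)$ is the empirical distribution of the logarithms of the eigenvalues of $\hat V^{-1}V$. Put $u(x)=e^x-1-x$. For a probability measure $\nu$ and a density $\mu$ on $\R$, define
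\[
\mathcal E(\nu)=\int u\,d\nu,\qquad \J(\mu)=\frac{4\pi^2}{3}\int\mu(x)^3\,dx .
\]
The first functional is Stein's loss per dimension: at the error spectrum it equals $\frac2d\KL(N(0,V)\,\|\,N(0,\hat V))$. The second is the free Fisher information. We set $R(\infty)=\infty$ and
\begin{equation}\label{eq:R}
\log R(\tau)=\tfrac12\min\bigl\{\mathcal E(\mu):\J(\mu)\le2/\tau^2\bigr\}.
\end{equation}

\begin{proposition}[Explicit Form of the Curve]\label{prop:curve}
For $a>0$, let $I_p(a)=\int_{u<a}(a-u(x))^p\,dx$. The equations
\begin{equation}\label{eq:param}
\tau^2=\frac{3\,I_{1/2}(a)^3}{2\pi^2\,I_{3/2}(a)},\qquad
\log R=\frac12\Bigl(a-\frac{I_{3/2}(a)}{I_{1/2}(a)}\Bigr)
\end{equation}
parametrize \eqref{eq:R}, and each right-hand side is an increasing bijection of $(0,\infty)$. The minimum is attained by $\mu_a=(a-u)_+^{1/2}/I_{1/2}(a)$, which satisfies $\int e^x\,d\mu_a=1$. Moreover,
\[
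\log R(\tau)\sim\frac{\tau^2}{8}\quad(\tau\to0),\qquad
\log R(\tau)\sim\frac{3\pi}{5\sqrt{10}}\,\tau\quad(\tau\to\infty).
\]
\end{proposition}

\begin{theorem}[Exact Price of Private Confidence Regions]\label{thm:main}
In model (L) or (R), under (A1)--(A2), for every $\alpha\in(0,1)$,
\[
R\bigl(\sqrt{1-\alpha}\,\tau\bigr)\le\liminf_{d\to\infty}R_d^*(\alpha)\le\limsup_{d\to\infty}R_d^*(\alpha)\le R(\tau).
\]
For $\tau<\infty$, the upper bound is achieved by ellipsoids whose coverage tends to one and whose center satisfies $\|V^{-1/2}(\theta^{DP}-\hat\theta)\|=o_p(\sqrt{d/n})$.
\end{theorem}

The sampling error $\|V^{-1/2}(\hat\theta-\theta)\|$ is $(1+o_p(1))\sqrt{d/n}$, so the private center is first-order efficient. Theorem~\ref{thm:main} thus separates estimation from inference. The analyst can publish a point as accurate as least squares. Yet any set known to contain the parameter must, in the worst case, have an effective diameter that is larger by a factor exponential in $\tau$.

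\begin{remark}\label{rem:conventions}
If neighbors differ by replacing a record, the lower bound holds with the same proof, using substitution of a fixed record in place of deletion. The upper bound becomes $R(2\tau)$, because a replacement is a deletion followed by an insertion. The lower bound also covers $\delta=0$.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

We first treat covariance estimators and then pass to arbitrary regions.

\subsection{An Information Inequality for the Error Spectrum}

An error spectrum is discrete, so we smooth $\J$. For $\ell>0$, let
\[
\J_\ell(\nu)=\iiint\frac{4\ell^4\;\nu(dx)\,\nu(dy)\,\nu(dz)}{(\ell^2+(x-y)^2)(\ell^2+(y-z)^2)(\ell^2+(z-x)^2)} .
\]

\begin{theorem}[Privacy Limits Free Fisher Information]\label{thm:info}
Assume (A1) and $n\delta=o(d)$, and fix $B,\ell>0$. There are priors for $V$, supported on $\{\|\log V\|\le B\}$, for which the following holds when $\theta\sim N(0,I)$ is independent of $V$. Let $\hat V\succ0$ be any measurable function of
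\begin{enumerate}
\item[(i)] the output of an $(\epsilon,\delta)$-GDP mechanism run on $D$;
\item[(ii)] the vector $\tilde\theta=\hat\theta+d^{-1/8}n^{-1/2}G_0$, where $G_0\sim N(0,I)$ is independent of everything else;
\item[(iii)] at most $\sqrt d$ further independent samples $Z_1,\dots,Z_k$ from $N(0,V)$.
\end{enumerate}
Then
\[
\limsup_{d\to\infty}\E\,\J_\ell\bigl(\nu(\hat V,V)\bigr)\le\frac2{\tau^2}+\frac{32}{B^2}.
\]
\end{theorem}

The obstacle to a sharp bound is curvature. In the affine-invariant metric, every prior on the positive-definite cone has Fisher information at least $(d^3-d)/12$, however widely it is spread. This is of the same order as the information that privacy allows. Our test function produces the same term on the other side of the inequality, where it cancels. Items (ii) and (iii) are side information needed in the next step.

\subsection{From Ellipsoids to Arbitrary Regions}

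Given the output, the estimation error is approximately a mixture of centered Gaussians. A non-convex region could in principle exploit this mixture. The next lemma shows that it cannot, unless a single sample is informative about $V$.

\begin{lemma}[Gaussian Mixtures with Uninformative Samples]\label{lem:mixture}
Let $V$ be a bounded random matrix with $V\succeq cI$ for some $c>0$. Let $\bar V=\E V$ and $Z\mid V\sim N_d(0,V)$. Then
\[
\KL\bigl(\mathcal L(Z)\,\|\,N(0,\bar V)\bigr)\le\frac{\sqrt d}{2c}\Bigl(\E\bigl\|\E[V\mid Z]-\bar V\bigr\|_F^2\Bigr)^{1/2}.
\]
\end{lemma}

Posterior means form a martingale, so conditioning on a few extra samples makes the right-hand side $o(d)$. Any set that contains $\theta$ is then essentially as large as the ellipsoid defined by the posterior mean of $V$. Theorem~\ref{thm:info} applies to that ellipsoid.

\section{An Exponential Mechanism on Cholesky Factors}\label{sec:upper}

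Throughout this section $\tau<\infty$.

\subsection{The Noise Distribution}

Call a density \emph{admissible} if it is proportional to $\psi_+^{1/2}$, where $\psi$ is real analytic, $\psi''<0$, and $\{\psi>0\}$ is a bounded interval. Each $\mu_a$ is admissible, as is its reflection. Write $\mathcal H\mu(x)=\mathrm{p.v.}\int\mu(y)(x-y)^{-1}dy$.

\begin{lemma}[Matrix Noise with a Prescribed Spectrum]\label{lem:ensemble}
For admissible $\mu$, there is $U\in C^2(\R)$ with $0<c\le U''\le C$ and $U'=\mathcal H\mu$ on the support of $\mu$. Let $Y$ be a symmetric $d\times d$ matrix with density proportional to $\exp\{-d\tr U(Y)\}$. In probability, its spectral distribution converges to $\mu$ and its extreme eigenvalues converge to the endpoints of the support. Also $d^{-1}\E\tr U'(Y)^2\to\J(\mu)/4$.
\end{lemma}

Let $T$ be the Cholesky factor of $e^Y$. Given a sample covariance with Cholesky factor $L$, we release $P=TL^{-1}$. To describe its law, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Y$, write $\lambda_{ik}=\lambda_i-\lambda_k$, and put
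\begin{equation}\label{eq:j}
j(Y)=\prod_{i<k}\frac{\sinh(\lambda_{ik}/2)}{\lambda_{ik}/2},\qquad F(Y)=-d\tr U(Y)-\log j(Y).
\end{equation}
Then $P$ is a draw from an exponential mechanism (McSherry and Talwar, 2007) on the triangular group, with utility $F(\log PLL^\top P^\top)$. We will see that its score with respect to the covariance is
\begin{equation}\label{eq:Xi}
\Xi=\nabla F(\log T^\top T)+\operatorname{diag}\Bigl(\frac{d+1-2k}{2}\Bigr)_{k\le d},
\end{equation}
and that a record with whitened value $z\in\R^d$ has privacy cost about
\[
\sigma(z)=\Bigl(\frac2{n^2}\sum_{i\ne k}\E[\Xi_{ik}^2]\,z_i^2z_k^2\Bigr)^{1/2}.
\]
The function $\sigma$ does not depend on the data.

\subsection{The Confidence Region}

Let $\mu$ be an admissible target with $\J(\mu)<2/\tau^2$. Construct $Y$ from $\mu$ in model (L), and from $x\mapsto\mu(-x)$ in model (R). Fix $\epsilon_0$ and $\eta\in(0,1/4)$ with
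\[
\tau\epsilon\sqrt{\J(\mu)/2}<\epsilon_0,\qquad(1+6\eta)\epsilon_0\le\epsilon,
\]
and set $\gamma=d^{-1/3}$ and $m=\lceil\log^3d\rceil$.

We downweight records whose cost is atypical. Represent a record by $\tilde s=(1,s)$ in (L) and by $\tilde s=(x,y)$ in (R). For weights $w_i\ge0$, let $\tilde L_w$ be the Cholesky factor of $n^{-1}\sum_iw_i\tilde s_i\tilde s_i^\top$. Here $n$ is the nominal sample size, whatever the size of the input.

Call the constant coordinate in (L), or the response in (R), the \emph{extra} coordinate. Let $\omega_w$ be its diagonal entry in $\tilde L_w$, and let $L_w$ be the $d\times d$ block of the other coordinates. Thus $L_wL_w^\top$ is the weighted centered covariance in (L) and the weighted Gram matrix in (R). Let $\theta_w$ be the weighted least-squares estimator. For a record $s$, put $\tilde z=\tilde L_w^{-1}\tilde s$, let $z$ be $\tilde z$ without the extra coordinate, and define
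\[
\beta_w(s)=\max\Bigl\{\frac{\|\tilde z\|_\infty}{\log d},\ \frac{\omega_w}{\log d},\ \frac{\sigma(z)}{\epsilon_0}\Bigr\}.
\]
We identify a subset $A\subseteq D$ with its indicator weights. Its cost is
\[
\operatorname{cost}_D(A)=|D\setminus A|+\gamma^{-1}\bigl(\max_{s\in A}\beta_A(s)-1\bigr)_+,
\]
and is infinite if the moment matrix of $A$ is singular.

\begin{algo}[Private Confidence Region via Cholesky Factors]\label{alg}\leavevmode
\begin{enumerate}
\item Find $A\subseteq D$ of least cost, and let $\operatorname{sc}(D)=\min\{m,\operatorname{cost}_D(A)\}$.
\item Draw $S\sim N(\operatorname{sc}(D),\log^2d)$. If $S>m/2$ or $\operatorname{sc}(D)=m$, return $\C=\R^d$ and stop.
\item Set $w_i=\chi(\beta_A(s_i))$, where $\chi$ is $1$ up to $1+\eta$, is $0$ from $1+2\eta$ on, and is linear in between.
\item Draw $T$ and set $P=TL_w^{-1}$. Let $K=P$ in (L) and $K=P^{-\top}$ in (R).
\item Draw $G\sim N(0,I_d)$. Set $\theta^{DP}=\theta_w+d^{-7/8}K^{-1}G$ and $\hat V=(K^\top K)^{-1}$.
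\item Return $\C=\{t:n(t-\theta^{DP})^\top\hat V^{-1}(t-\theta^{DP})\le(1+\eta)d\}$.
\end{enumerate}
\end{algo}

\begin{theorem}[Privacy and Accuracy of the Mechanism]\label{thm:mech}
Assume (A1) with $\tau<\infty$. Algorithm~\ref{alg} is $(\epsilon,\delta_d)$-GDP, where $\delta_d$ decays faster than every power of $d$. Uniformly in $(\theta,V)$:
\begin{enumerate}
\item[(i)] $\nu(\hat V,V)$ converges in probability to $\mu$, and its extreme atoms converge to the endpoints of the support;
\item[(ii)] $\|V^{-1/2}(\theta^{DP}-\hat\theta)\|=o_p(\sqrt{d/n})$;
\item[(iii)] if $\int e^xd\mu=1$, then $\Pr(\theta\in\C)\to1$ and $\infl(\C)\to\sqrt{1+\eta}\,e^{\mathcal E(\mu)/2}$ in probability.
\end{enumerate}
\end{theorem}

The threshold $2/\tau^2$ is the same in Theorems~\ref{thm:info} and~\ref{thm:mech}. They therefore give exact constants for other spectral criteria as well.

\begin{corollary}[Exact Constants for Covariance Estimation]\label{cor:cov}
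Assume (A1)--(A2) with $\tau<\infty$. Consider the bounds that an $(\epsilon,\delta)$-GDP estimator $\hat V$ can meet with probability tending to one, uniformly in $(\theta,V)$. For Stein's loss per dimension, their infimum is $2\log R(\tau)$. For the ratio of the extreme eigenvalues of $\hat V^{-1}V$, it is $\exp(\pi\sqrt{2/3}\,\tau)$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:discussion}

We have found the limiting size of optimal private confidence regions in two Gaussian M-estimation problems. Ellipsoids are asymptotically optimal among all sets as the level tends to one. At the scale $n\asymp d^{3/2}/\epsilon$, an optimal procedure gives essentially the whole budget to the shape.

The results have limits. At a fixed level, the factor $\sqrt{1-\alpha}$ remains between the two bounds. The exact constant is proved for deletion neighbors and $\delta>0$. We do not know it for replacement neighbors, or for exact GDP on bounded parameter sets. Step~1 of Algorithm~\ref{alg} searches over the removal of up to $m$ records, and we make no claim of polynomial running time.

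Finally, both models have quadratic loss and Gaussian data. Whether the same curve governs logistic regression and other M-estimators is a natural next question.

\appendix

\section{Proofs for the Lower Bound}

\subsection{Geometry of the Positive-Definite Cone}

We give the cone the metric $\tr(V^{-1}dV)^2$, for which congruences are isometries. A tangent vector $V^{1/2}AV^{1/2}$ is represented by the symmetric matrix $A$, so its length is $\|A\|_F$. In the coordinates $V=e^Y$, the volume element is $j(Y)\,dY$, with $j$ as in \eqref{eq:j}.

Let $\Delta$ be the Laplacian of the cone and $\Delta_0$ the Euclidean Laplacian in $Y$. A function is \emph{radial} if it depends only on the eigenvalues $\lambda_i$ of $Y$. In either metric, the gradient of a radial function has eigenvalues $\partial_if$, where $\partial_i=\partial/\partial\lambda_i$. Put $\varrho=(d^3-d)/48$.

\begin{lemma}[Removing the Curvature]\label{lem:conj}
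There is a radial function $Q$ with $0\le Q\le d^2$ such that, for smooth radial $f$,
\[
\Delta(j^{-1/2}f)=j^{-1/2}(\Delta_0-\varrho-Q)f .
\]
Suppose $Y$ has a radial density $f^2$ with $\nabla f\in L^2$, and let $p=f^2/j$ be the density of $e^Y$ with respect to the volume. Then
\begin{equation}\label{eq:energy}
\tfrac14\E\|\nabla\log p\|_F^2=\varrho+\int\|\nabla f\|_F^2\,dY+\E Q .
\end{equation}
\end{lemma}

\begin{proof}
On radial functions, $\Delta=J^{-1}\sum_i\partial_iJ\partial_i$ with $J=\prod_{i<k}|\sinh(\lambda_{ik}/2)|$. The operator $\Delta_0$ has the same form with $J_0=J/j$. An operator of this form equals $J^{-1/2}(\sum_i\partial_i^2-q_J)J^{1/2}$, where $q_J=J^{-1/2}\sum_i\partial_i^2J^{1/2}$.

We have $\partial_i\log J^{1/2}=\frac14\sum_{k\ne i}\coth(\lambda_{ik}/2)$. For three distinct indices, the cyclic sum of $\coth(\lambda_{ik}/2)\coth(\lambda_{il}/2)$ is $1$, and that of $1/(\lambda_{ik}\lambda_{il})$ is $0$. Hence
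\[
q_J=\varrho-\frac18\sum_{i<k}\sinh^{-2}(\lambda_{ik}/2),\qquad q_{J_0}=-\frac18\sum_{i<k}(\lambda_{ik}/2)^{-2}.
\]
The first claim follows with $Q=q_J-q_{J_0}-\varrho$, since $0\le x^{-2}-\sinh^{-2}x\le1/3$. It extends to repeated eigenvalues by continuity. Integration by parts gives \eqref{eq:energy} for smooth compactly supported $f$, and approximation gives the general case.
\end{proof}

\begin{lemma}[The Test Function]\label{lem:test}
Let $g=j^{-1/2}\prod_{i<k}(\ell^2+\lambda_{ik}^2)^{-1/4}$, and let $\nu$ be the empirical distribution of the $\lambda_i$. Uniformly on the cone,
\[
-\frac{\Delta g}{g}=\varrho+\frac{d^3}{16}\J_\ell(\nu)+O_\ell(d^2),\qquad\|\nabla\log g\|=O_\ell(d).
\]
\end{lemma}

\begin{proof}
Let $f=j^{1/2}g$ and $h(x)=x/(\ell^2+x^2)$. Then $\partial_i\log f=-\frac12\sum_kh(\lambda_{ik})$ and $|\partial_i\log j|\le d/2$, which gives the gradient bound. Since $\Delta_0=\sum_i\partial_i^2+\sum_{i\ne l}\lambda_{il}^{-1}\partial_i$,
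\[
-\frac{\Delta_0f}{f}=\frac12\sum_{i\ne k}h'(\lambda_{ik})+\sum_i\sum_{k,l\ne i}\Bigl(\frac{h(\lambda_{ik})}{2\lambda_{il}}-\frac{h(\lambda_{ik})h(\lambda_{il})}{4}\Bigr).
\]
The first sum and the terms with $k=l$ contribute $O(d^2/\ell^2)$.

Consider an unordered triple of indices, with cyclic differences $a+b+c=0$. By scaling, take $\ell=1$. Put $s=-(ab+bc+ca)$ and $\Pi=(1+a^2)(1+b^2)(1+c^2)$. The triple contributes $(X_1-X_2)/2$, where
\[
X_1=\frac1{abc}\sum_{\rm cyc}\frac{a^3}{1+a^2}=\frac{3+s}{\Pi},\qquad
X_2=-\sum_{\rm cyc}h(a)h(b)=\frac s\Pi .
\]
For general $\ell$ the contribution is therefore $\frac32\ell^4/\prod_{\rm cyc}(\ell^2+a^2)$. Summing over triples gives $d^3\J_\ell(\nu)/16+O(d^2/\ell^2)$. Now apply Lemma~\ref{lem:conj}.
\end{proof}

\begin{lemma}[Tangent Inequality]\label{lem:tangent}
Let $\mu$ be a continuous density with compact support. As $\ell\to0$, uniformly over probability measures $\nu$,
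\[
\J_\ell(\nu)\ge\frac{4\pi^2}{3}\Bigl(3\int\mu^2\,d\nu-2\int\mu^3dx\Bigr)-o(1).
\]
In particular, $\mathcal E(\nu)\le\mathcal E(\mu_a)$ implies $\J_\ell(\nu)\ge\J(\mu_a)-o(1)$.
\end{lemma}

\begin{proof}
Let $k_\ell$ be the Cauchy density of scale $\ell$. Then $\J_\ell$ comes from the symmetric trilinear form with kernel $4\pi^3\ell\,k_\ell(x-y)k_\ell(y-z)k_\ell(z-x)$.

Since $k_\ell$ is a positive-definite function, $\J_\ell(\kappa,\kappa,\delta_z)\ge0$ for every finite signed measure $\kappa$. So $\J_\ell$ is convex on probability measures, and $\J_\ell(\nu)\ge3\J_\ell(\nu,\mu,\mu)-2\J_\ell(\mu)$.

For fixed $x$, the kernel is an approximate identity in $(y,z)$ of mass $4\pi^3\ell\,k_{3\ell}(0)=4\pi^2/3$. Hence $\J_\ell(\delta_x,\mu,\mu)\to\frac{4\pi^2}3\mu(x)^2$ uniformly in $x$. This proves the first claim. The second follows from
\begin{equation}\label{eq:dual}
\int\mu_a^2\,d\nu\ge\frac{a-\mathcal E(\nu)}{I_{1/2}(a)^2},\qquad\text{with equality for }\nu=\mu_a. \qedhere
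\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

\emph{Step 1: The Prior.}
Let $\varphi_*$ be the density on symmetric matrices proportional to $\exp\{-8d\|Y\|_F^2/B^2\}$. Under it, $\|Y\|\le3B/4$ with probability at least $1-e^{-d/2}$. Let $\log V$ have density $f^2$, where
\[
f\propto\varphi_*^{1/2}\min\{1,(4-4\|Y\|/B)_+\}.
\]
Then $\int\|\nabla f\|_F^2=(2+o(1))d^3/B^2$. Let $p$ be the resulting density of $V$.

The gradient in $V$ of the log-likelihood of $s_i$ is $\xi_i=\pm\frac12(g_ig_i^\top-I)$, where $g_i$ is standard normal given $(\theta,V)$. The sign is positive in (L) and negative in (R). Let $\xi_0$ be the sum of $\nabla\log p$ and the corresponding gradients for $Z_1,\dots,Z_k$. Each of the latter is centered given $V$ and has second moment $O(d^2)$. By \eqref{eq:energy},
\begin{equation}\label{eq:prior}
\tfrac14\E\|\xi_0\|_F^2=\varrho+2d^3/B^2+o(d^3).
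\end{equation}

\emph{Step 2: Integration by Parts.}
Let $v$ be the gradient of $V\mapsto\log g(\hat V^{-1/2}V\hat V^{-1/2})$, with $\hat V$ held fixed. Then $-\Delta g/g=-\operatorname{div}v-\|v\|_F^2$. Given $D$ and the $Z_i$, the law of $\hat V$ does not depend on $V$. Since $p$ is Lipschitz with compact support, we may integrate by parts in $V$. With Lemma~\ref{lem:test}, this gives
\[
\varrho+\frac{d^3}{16}\E\J_\ell(\nu(\hat V,V))+O(d^2)=\E\Bigl[\Bigl\langle v,\sum_{i=0}^n\xi_i\Bigr\rangle-\|v\|_F^2\Bigr].
\]
Write $v=\bar v+v^\circ$, where $\bar v=\E[v\mid\theta,V,Z_1,\dots,Z_k]$. By orthogonality, the right-hand side equals
\begin{equation}\label{eq:split}
\E\bigl[\langle\bar v,\xi_0\rangle-\|\bar v\|_F^2\bigr]+\E\Bigl[\sum_{i=1}^n\langle v^\circ,\xi_i\rangle-\|v^\circ\|_F^2\Bigr].
\end{equation}
The first term is at most $\frac14\E\|\xi_0\|_F^2$.

\emph{Step 3: Privacy.}
Let $\mathsf P,\mathsf Q$ be the output laws on two neighbors, and let $h$ be bounded. We claim that
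\begin{equation}\label{eq:DV}
\E_{\mathsf P}h\le\epsilon^2/2+\log\E_{\mathsf Q}e^h+\delta(\sup h-\inf h).
\end{equation}
Choose a nondecreasing $q$ such that $q(N)$, with $N$ standard normal, has the law of $h$ under $\mathsf Q$. Then $\Psi_\epsilon(\mathsf Q(h>t))=\Pr(q(N+\epsilon)>t)$. Integrating over $t$ gives $\E_{\mathsf P}h\le\E q(N+\epsilon)+\delta(\sup h-\inf h)$. The Donsker--Varadhan inequality bounds $\E q(N+\epsilon)$ by $\epsilon^2/2+\log\E e^{q(N)}$, which proves \eqref{eq:DV}.

Condition on $(\theta,V,Z_1,\dots,Z_k)$. The matrix $A=4v^\circ/n$ is then a function of the output and $\tilde\theta$, and $\|A\|=O(d/n)=o(1)$. For a fixed matrix of this size, the chi-squared moment generating function gives
\[
\Lambda(A):=\log\E e^{\langle A,\xi_i\rangle}=(1+o(1))\|A\|_F^2/4 .
\]
Put $h_i=\langle A,\xi_i\rangle-\Lambda(A)$. For fixed $D$, its oscillation over the output and $\tilde\theta$ is $O\bigl(d(\|g_i\|^2+d)/n\bigr)$.

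Let $D_{-i}$ omit $s_i$, and let $\hat\theta_{-i}$ be its least-squares estimator. The laws of $\tilde\theta$ given $D$ and given $D_{-i}$ are at KL divergence $\kappa_i=\frac12nd^{1/4}\|\hat\theta-\hat\theta_{-i}\|^2$. The mean squared error of $\hat\theta$ is $\tr V/n$ in (L) and $\tr V/(n-d-1)$ in (R). By Gauss--Markov orthogonality, $\E\|\hat\theta-\hat\theta_{-i}\|^2$ is the difference of the errors at sizes $n-1$ and $n$, which is $O(d/n^2)$. Thus $\E\kappa_i=O(d^{5/4}/n)$.

For fixed $D$, apply the Donsker--Varadhan inequality to $\tilde\theta$, and then \eqref{eq:DV} to the output. In both cases use $D_{-i}$ as the reference. Under the reference, $A$ is independent of $\xi_i$, so $e^{h_i}$ has mean one after averaging over $D$. Jensen's inequality now yields
\[
\E h_i\le\epsilon^2/2+O(d^{5/4}/n)+O(\delta d^2/n).
\]
Sum over $i$ and multiply by $n/4$. Since $\|v^\circ\|_F^2=O(d^3)$, the second term of \eqref{eq:split} is at most
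\[
n^2\epsilon^2/8+O(nd^{5/4}+n\delta d^2)+o(d^3)=n^2\epsilon^2/8+o(d^3).
\]
Combine this with \eqref{eq:prior}, cancel $\varrho$, and divide by $d^3/16$. \qed

\subsection{Proof of Lemma~\ref{lem:mixture}}

Let $Z_t=Z+\sqrt t\,G$, with $G$ an independent standard normal vector. Let $q_t$ be its density and $A_t=-\nabla^2\log q_t(Z_t)$. The matrix $\E A_t$ is the Fisher information of $q_t$. We use de Bruijn's identity and the formula $\frac d{dt}\tr\E A_t=-\E\|A_t\|_F^2$ (see Villani, 2000). They give
\[
\KL\bigl(\mathcal L(Z)\|N(0,\bar V)\bigr)=\frac12\int_0^\infty\tr\bigl[\E A_t-(\bar V+tI)^{-1}\bigr]dt,\qquad
\int_0^\infty\E\|A_t\|_F^2\,dt\le\frac dc .
\]
The last bound holds because Fisher information is convex, so that $\tr\E A_0\le\E\tr V^{-1}$.

Gaussian integration by parts given $V$ shows that $\E[A_t(V+tI)]=-\E[\nabla\log q_t(Z_t)Z_t^\top]=I$. Since $A_t$ depends only on $(Z,G)$,
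\[
\E A_t-(\bar V+tI)^{-1}=\E\bigl[A_t(\bar V-\E[V\mid Z])\bigr](\bar V+tI)^{-1}.
\]
The trace of this matrix is at most $(c+t)^{-1}(\E\|A_t\|_F^2)^{1/2}(\E\|\E[V\mid Z]-\bar V\|_F^2)^{1/2}$. Integrate over $t$ using Cauchy--Schwarz and $\int_0^\infty(c+t)^{-2}dt=1/c$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Suppose \eqref{eq:criterion} holds along a subsequence for a fixed $r$. Increasing $r$ if necessary, assume $r\ge1$. Fix $B$ and use the prior of Theorem~\ref{thm:info}. Constants below may depend on $B$.

\emph{Step 1: Pinning.}
Let $\F_k$ be generated by the output, $\tilde\theta$, and $Z_1,\dots,Z_k$. The martingale $\hat V_k=\E[V\mid\F_k]$ satisfies $\|\hat V_k\|_F^2\le e^{2B}d$. So there is a deterministic $k<\lfloor\sqrt d\rfloor$ with $\E\|\hat V_{k+1}-\hat V_k\|_F^2=O(\sqrt d)$. Put $\F=\F_k$, $\hat V=\hat V_k$ and $\mathsf N=N(0,\hat V)$. Applying Lemma~\ref{lem:mixture} conditionally on $\F$ gives
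\begin{equation}\label{eq:pinned}
\E\KL\bigl(\mathcal L(Z_{k+1}\mid\F)\,\|\,\mathsf N\bigr)=O(d^{3/4}).
\end{equation}

\emph{Step 2: The Estimation Error.}
Given $(D,V)$, the posterior of $\theta$ is $N(\bar\theta,\Gamma/n)$ for some $\bar\theta$. Here $\Gamma^{-1}=V^{-1}+I/n$ in (L), and $\Gamma^{-1}=n^{-1}(I+\sum_ix_ix_i^\top)$ in (R). Since $d/n\to0$, the standard tail bounds for extreme Wishart eigenvalues give $\E\|\Gamma-V\|^2\to0$. By orthogonality,
\[
n\E\|\bar\theta-\hat\theta\|^2=n\E\|\hat\theta-\theta\|^2-\E\tr\Gamma=o(d).
\]
Write $\sqrt n(\theta-\bar\theta)=\Gamma^{1/2}G$, where $G$ is standard normal and independent of $(D,V,\F)$. Define
\[
W=\sqrt n(\theta-\tilde\theta),\qquad Z=V^{1/2}G.
\]
Then $\E\|W-Z\|^2=o(d)$, and $Z$ has the same law as $Z_{k+1}$ given $\F$.

The HWI inequality (Villani, 2009, Corollary 20.13) states that, for a Gaussian reference $\mathsf N$,
\[
\KL(\mathsf P\|\mathsf N)\le\KL(\mathsf Q\|\mathsf N)+W_2(\mathsf P,\mathsf Q)\Bigl(\int\Bigl\|\nabla\log\frac{d\mathsf P}{d\mathsf N}\Bigr\|^2d\mathsf P\Bigr)^{1/2},
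\]
where $W_2$ is the quadratic Wasserstein distance. Take $\mathsf P=\mathcal L(W\mid\F)$ and $\mathsf Q=\mathcal L(Z\mid\F)$. The law $\mathsf P$ is a mixture of Gaussians with covariances $\Gamma$. So the last integral has mean at most $2\E\tr\Gamma^{-1}+2\E\|\hat V^{-1}W\|^2=O(d)$. With \eqref{eq:pinned} we obtain $\E\KL(\mathsf P\|\mathsf N)=o(d)$.

By data processing, for every fixed $c>0$ and all $\F$-measurable random sets $A$,
\begin{equation}\label{eq:rare}
\mathsf N(A)\le e^{-cd}\text{ almost surely}\quad\Longrightarrow\quad\Pr(W\in A)\le\frac{\E\KL(\mathsf P\|\mathsf N)+\log2}{cd}\to0 .
\end{equation}

\emph{Step 3: Volume.}
Fix $\zeta>0$ and write $\nu=\nu(\hat V,V)$. Apply \eqref{eq:rare} to $A_1=\{x:|x^\top\hat V^{-1}x/d-1|>\zeta\}$. As $\zeta$ is arbitrary, $W^\top\hat V^{-1}W/d\to1$ in probability, and the same holds for $Z$. Given $(V,\F)$, the form $Z^\top\hat V^{-1}Z$ has mean $\tr(\hat V^{-1}V)$ and variance $O(d)$. Hence $\int e^xd\nu\to1$ in probability.

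Next, let $A_2=\sqrt n(\C-\tilde\theta)\setminus A_1$ on the event
\begin{equation}\label{eq:small}
\vol(\sqrt n\,\C)\le e^{-\zeta d}(2\pi e)^{d/2}(\det\hat V)^{1/2},
\end{equation}
and let $A_2=\emptyset$ otherwise. Bounding the Gaussian density outside $A_1$ gives $\mathsf N(A_2)\le e^{-\zeta d/2}$. By \eqref{eq:rare}, the probability that both $\theta\in\C$ and \eqref{eq:small} hold tends to zero.

We have $\vol(\sqrt n\,\mathcal W_V)\le(2\pi e)^{d/2}(\det V)^{1/2}$. If \eqref{eq:small} fails and $\infl(\C)\le r$, it follows that $-\int x\,d\nu\le2\log r+2\zeta$. Therefore
\[
\Pr\bigl(\mathcal E(\nu)\le2\log r+3\zeta\bigr)\ge1-\alpha-o(1).
\]

\emph{Step 4: Conclusion.}
By Proposition~\ref{prop:curve}, we may choose $a$ with $\mathcal E(\mu_a)=2\log r+3\zeta$. Apply Lemma~\ref{lem:tangent} on the event above, and use $\J_\ell\ge0$ off it. Apply Theorem~\ref{thm:info}, and then let $\ell\to0$ and $B\to\infty$. This gives $(1-\alpha)\J(\mu_a)\le2/\tau^2$.

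For $\tau=\infty$ this is impossible. Otherwise \eqref{eq:R} gives $2\log r+3\zeta\ge2\log R(\sqrt{1-\alpha}\,\tau)$. Let $\zeta\to0$. \qed

\section{Proofs for the Mechanism}

Here $n\asymp d^{3/2}$. A quantity is \emph{negligible} if it is $O(d^{-A})$ for every $A$. An event is \emph{overwhelming} if its complement has negligible probability. The symbol $\tilde O$ hides powers of $\log d$. Constants depend only on $\mu,\tau,\epsilon,\epsilon_0,\eta$, so all bounds are uniform over datasets.

\subsection{Proof of Lemma~\ref{lem:ensemble}}

Normalize $\psi$ so that $\mu=\psi_+^{1/2}$, and let $[x_-,x_+]$ be the support. There $\mu=\rho\varpi$, where $\varpi(x)=\sqrt{(x-x_-)(x_+-x)}$ and $\rho$ is analytic near the support. On the support, $\mathcal H\varpi$ is affine with slope $\pi$, and
\[
\mathcal H\mu(x)=\rho(x)\mathcal H\varpi(x)-\int\frac{\rho(x)-\rho(y)}{x-y}\,\varpi(y)\,dy .
\]
So $\mathcal H\mu$ is smooth up to the endpoints.

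Choose $\kappa>0$ with $\psi''\le-2\kappa$ on the support. For an interior point $x_0$, let $q(y)=\psi(x_0)+\psi'(x_0)(y-x_0)-\kappa(y-x_0)^2$. The function $e=q_+^{1/2}-\mu$ is nonnegative and vanishes to second order at $x_0$. Hence $(\mathcal He)'(x_0)=-\int e(y)(x_0-y)^{-2}dy\le0$. Since $q_+^{1/2}$ is a multiple of a semicircle, $(\mathcal H\mu)'(x_0)\ge\pi\sqrt\kappa$. Set $U'=\mathcal H\mu$ on the support, and extend $U''$ by constants.

The function $U(x)-\int\log|x-y|\,d\mu(y)$ is constant on the support. It increases strictly away from the support, because there $U'$ increases and $\mathcal H\mu$ decreases. So $\mu$ is the equilibrium measure of $U$. The spectral distribution converges to the equilibrium measure (Anderson et al., 2010, Theorem 2.6.1 and Lemma 2.6.2). The strict increase implies convergence of the extreme eigenvalues to its endpoints (Borot and Guionnet, 2013, Proposition 2.1).

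The law of $Y$ is $cd$-strongly log-concave. So every $1$-Lipschitz function of $Y$ is sub-Gaussian with variance proxy $1/(cd)$. By a net argument, $\|Y-\E Y\|$ has bounded mean. The matrix $\E Y$ is scalar, and it is bounded because the spectrum converges. Thus, for a constant $B_0$,
\begin{equation}\label{eq:norm}
\Pr(\|Y\|>B_0+t)\le e^{-cdt^2/2}\qquad(t\ge0).
\end{equation}
It follows that $d^{-1}\E\tr U'(Y)^2\to\int(\mathcal H\mu)^2d\mu$. This integral equals $\frac{\pi^2}3\int\mu^3$ (Voiculescu, 1993). \qed

\subsection{The Score of the Mechanism}

\begin{lemma}[Size and Concentration of the Score]\label{lem:score}
Let $\Sigma_t=L_tL_t^\top$ be a smooth path, and let $P=TL_t^{-1}$. The derivative in $t$ of the log-density of $P$ is $\langle\Xi,L_t^{-1}\dot\Sigma_tL_t^{-\top}\rangle$. Moreover:
\begin{enumerate}
\item[(i)] $\E\Xi=0$, $\E\|\Xi\|_F^2=(\J(\mu)/4+o(1))d^3$, and $\E\|\Xi\|^2=O(d^2)$;
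\item[(ii)] if $h$ is $1$-Lipschitz in Frobenius norm, then $|h(\Xi)-\E h(\Xi)|\le\sqrt d\log d$ is overwhelming.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M=e^Y$ has density proportional to $e^{F(\log M)}$ with respect to the volume $(\det M)^{-(d+1)/2}dM$. The Jacobian of $T\mapsto TT^\top$ is proportional to $\prod_kT_{kk}^{d+1-k}$. The Jacobian of $P\mapsto PL$ is $\prod_kL_{kk}^{d+1-k}$. Up to a factor free of $L$, the density of $P$ is therefore
\[
\exp\{F(\log P\Sigma P^\top)\}\prod_kL_{kk}^{d+1-2k}.
\]
Put $E=L^{-1}\dot\Sigma L^{-\top}$. The derivative of $\log L_{kk}$ is $E_{kk}/2$. The matrix $T(I+tE)T^\top$ has the same eigenvalues as $(I+tE)T^\top T$, so the derivative of the exponent is $\langle\nabla F(\log T^\top T),E\rangle$. This proves the formula for the score.

The bound $\|\Xi\|\le Cd(1+\|Y\|)$ and \eqref{eq:norm} give the last claim in (i). They also make the score integrable. Since the density has total mass one along every path, $\E\Xi=0$.

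The diagonal matrix in \eqref{eq:Xi} is thus minus the mean of the first term, and its squared Frobenius norm is $4\varrho$. By \eqref{eq:energy},
\[
\E\|\Xi\|_F^2=\E\|\nabla F(Y)\|_F^2-4\varrho=d^2\,\E\tr U'(Y)^2+O(d^2).
\]
Lemma~\ref{lem:ensemble} completes the proof of (i).

As a function of the eigenvalues, $F$ has Hessian of norm $O(d)$. Convex symmetric functions of the eigenvalues are convex functions of the matrix. Applying this to $Cd\|Y\|_F^2\pm F$ shows that $\nabla F$ is $O(d)$-Lipschitz.

On the convex set $\{\|Y\|\le B_0+1\}$, the map $Y\mapsto\log T^\top T$ is $O(1)$-Lipschitz in Frobenius norm. For the Cholesky step, note that $T^{-1}\dot T$ is the lower triangle of $T^{-1}\dot MT^{-\top}$ with halved diagonal. So $h(\Xi)$ agrees on this set with a globally $O(d)$-Lipschitz function of $Y$, which is sub-Gaussian with variance proxy $O(d)$. By \eqref{eq:norm}, the two agree on an overwhelming event and their means differ negligibly. This proves (ii).
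\end{proof}

Let $\iota(p)=\varphi(\Phi^{-1}(p))$. We have $\iota(p)\ge\frac12\min(p,1-p)$.

\begin{lemma}[Gaussian Domination of One Record's Score]\label{lem:dom}
Let $\|z\|_\infty\le2\log d$ and $\sigma(z)\le(1+3\eta)\epsilon_0$. Let $X=z^\top\Xi z/n+X'$. Suppose $X'$ is centered, has polynomially bounded variance, and is $o(1)$ on an overwhelming event. Then, for large $d$ and every event $A$,
\[
|\E[X1_A]|\le(1+4\eta)\epsilon_0\,\iota(\Pr(A))+\text{a negligible term}.
\]
\end{lemma}

\begin{proof}
Write $z^\top\Xi z/n=b_0+\sum_{k=1}^db_k$, where
\[
b_0=\frac1n\sum_iz_i^2\Xi_{ii},\qquad b_k=\frac2nz_k\sum_{i<k}\Xi_{ik}z_i,
\]
and let $b=(b_1,\dots,b_d)$. Conjugating $Y$ by a diagonal sign matrix preserves its law, and conjugates $T$ and $\Xi$ by the same matrix. So distinct entries of $\Xi$ above the diagonal are uncorrelated, and $\E\|b\|^2=\sigma(z)^2$.

Both $b_0$ and $b$ are linear in $\Xi$, with Lipschitz constant at most $2\|z\|_\infty\|z\|/n=\tilde O(1/d)$. By Lemma~\ref{lem:score}, the event
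\begin{equation}\label{eq:increments}
\max_{k\ge0}|b_k|=\tilde O(d^{-1/2}),\qquad\|b\|\le\sigma(z)+\tilde O(d^{-1/2})
\end{equation}
is overwhelming.

Realize $Y$ as the conjugate of a copy $Y_0$ by independent uniform signs $\varsigma_1,\dots,\varsigma_d$. For $k\ge1$, we then have $b_k=\varsigma_kc_k$, where $c_k$ depends only on $Y_0$ and the earlier signs. Generate $\varsigma_k$ as the exit point from $[-1,1]$ of an independent Brownian motion. The exit times $\vartheta_k$ are i.i.d., have mean one and exponential tails, and are independent of the signs.

Scale the $k$th path by $c_k$ in space and $c_k^2$ in time, and concatenate. This gives a Brownian motion $\mathsf B$ and a stopping time $\vartheta=\sum_{k\ge1}b_k^2\vartheta_k$ with $\mathsf B_\vartheta=\sum_{k\ge1}b_k$. Put $\epsilon_1=(1+3.5\eta)\epsilon_0$. By \eqref{eq:increments} and Bernstein's inequality given $b$, the event $\vartheta\le\epsilon_1^2$ is overwhelming.

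The variable $X_1=\mathsf B_{\vartheta\wedge\epsilon_1^2}$ is a conditional expectation of $\mathsf B_{\epsilon_1^2}\sim N(0,\epsilon_1^2)$. So $\E[X_11_A]=\E[\phi\,\mathsf B_{\epsilon_1^2}]$ for some $\phi\in[0,1]$ with mean $\Pr(A)$. By the Neyman--Pearson lemma, this is at most $\epsilon_1\iota(\Pr(A))$ in absolute value.

The remainder $X-X_1$ is centered, has polynomially bounded variance, and is $o(1)$ on an overwhelming event. Its integral over $A$ is minus its integral over the complement. It is therefore bounded by $o(1)\min(\Pr(A),1-\Pr(A))$ plus a negligible term.
\end{proof}

\subsection{Stability of the Weights}

\begin{lemma}[Stable Weights]\label{lem:weights}
Let $D=D'\cup\{s_0\}$. For large $d$, $|\operatorname{sc}(D)-\operatorname{sc}(D')|\le1$. Suppose both values are below $m$, and let $w,w'$ be the weights of Step~3, with $w'_0=0$. Then $\|w-w'\|_1\le1+o(1)$. Moreover, for $w_t=(1-t)w+tw'$ with $t\in[0,1]$, every record in the support of $w$ or $w'$ satisfies $\beta_{w_t}\le1+3\eta$.
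\end{lemma}

\begin{proof}
\emph{A Perturbation Bound.}
Let $v,v'$ be weights with $\|v-v'\|_1\le3m$. Suppose $\tilde L_v$ is nonsingular, and $\beta_v\le3$ at every record where the weights differ. We claim that, for every possible record $s$,
\begin{equation}\label{eq:perturb}
\min\{\beta_v(s),\beta_{v'}(s)\}\le3\quad\Longrightarrow\quad|\beta_v(s)-\beta_{v'}(s)|\le\gamma .
\end{equation}
Use the submultiplicative norm $|E|_*=(d+1)\max_{i,k}|E_{ik}|$, which dominates the $\ell_\infty$ operator norm. The moment matrix of $v'$ is $\tilde L_v(I+E)\tilde L_v^\top$, with $|E|_*=\tilde O(d/n)=\tilde O(d^{-1/2})$.

Consider the map sending $N$ to the lower triangle of $E-NN^\top$, with halved diagonal. For large $d$ it is a contraction of the ball $|N|_*\le2|E|_*$. Its fixed point gives $\tilde L_{v'}=\tilde L_v(I+N)$. So $\tilde z$ and $\omega$ change by $\tilde O(d^{-1/2})$ in the maximum norm. Finally, $\sigma(z)$ is a weighted $\ell_2$ norm of $(z_iz_k)_{i\ne k}$ with total weight $O(1)$, so it also changes by $\tilde O(d^{-1/2})$. This proves \eqref{eq:perturb}.

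\emph{Sensitivity.}
A subset of $D'$ costs one more in $D$. Conversely, suppose $\operatorname{cost}_D(A)<m$. Then $\beta_A\le1+m\gamma\le1+\eta$ on $A$, and \eqref{eq:perturb} gives $\operatorname{cost}_{D'}(A\setminus\{s_0\})\le\operatorname{cost}_D(A)+1$.

\emph{The Weights.}
Let $A,A'$ be the two minimizers. Apply \eqref{eq:perturb} from each of them to $A\cap A'$. This gives $|\beta_A-\beta_{A'}|\le2\gamma$ wherever either is at most $2$. Both weight vectors equal one on $A\cap A'$. At each of the at most $2m$ other records of $D'$, they differ by at most $2\gamma/\eta$. So $\|w-w'\|_1\le1+4m\gamma/\eta$.

On the two supports, $\beta_A\le1+2\eta+2\gamma$. The vector $w_t$ differs from the indicator of $A$ at no more than $2m+1$ records, all in these supports. One more use of \eqref{eq:perturb} gives $\beta_{w_t}\le1+2\eta+3\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mech}}

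\emph{Part 1: Privacy.}
Fix neighbors $D,D'$. If $\operatorname{sc}$ equals $m$ on either, it is at least $m-1$ on both. Both runs then return $\R^d$ on an overwhelming event, and the claim holds.

Otherwise, interpolate the weights as in Lemma~\ref{lem:weights}, and interpolate the mean of $S$ linearly. The output is a fixed function of $(S,P,\theta^{DP})$. Let $p_t$ be the probability, at time $t$, of a fixed event for this triple.

Let $z_i$ be the whitened value of $s_i$ at $w_t$, and let $z_i^\circ$ be its extra coordinate. Direct differentiation gives
\[
L_w^{-1}\frac{\partial(L_wL_w^\top)}{\partial w_i}L_w^{-\top}=\frac{z_iz_i^\top}{n},\qquad
K\frac{\partial\theta_w}{\partial w_i}=
\begin{cases}(z_i^\circ)^2\,Tz_i/n&\text{in (L)},\\ z_i^\circ\omega_w\,T^{-\top}z_i/n&\text{in (R)}.\end{cases}
\]
By Lemma~\ref{lem:score}, the score of $(P,\theta^{DP})$ in $t$ is $\sum_i(w_i'-w_i)X_i$, where
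\[
X_i=\frac{z_i^\top\Xi z_i}{n}+d^{7/8}G^\top K\frac{\partial\theta_w}{\partial w_i}.
\]
The second term is centered. By Lemma~\ref{lem:weights} and \eqref{eq:norm}, it has bounded variance and is $\tilde O(d^{-1/8})$ on an overwhelming event. So Lemma~\ref{lem:dom} applies to every $X_i$ that occurs. The score of $S$ is normal, with standard deviation at most $1/\log d$.

Since $\|w-w'\|_1\le1+o(1)$, the function $p_t$ is absolutely continuous, with
\[
|\dot p_t|\le(1+5\eta)\epsilon_0\,\iota(p_t)+\delta_1
\]
for a negligible $\delta_1$. Put $\delta_2=2\delta_1/(\eta\epsilon_0)$. When $p_t\in[\delta_2,1-\delta_2]$, we have $|\dot p_t|\le\epsilon\,\iota(p_t)$. So $\Phi^{-1}$ of $p_t$, clipped to this interval, is $\epsilon$-Lipschitz in $t$. By concavity of $\Psi_\epsilon$,
\[
p_1\le\Psi_\epsilon(p_0)+\Psi_\epsilon(\delta_2)+\delta_2,
\]
and the same holds with $p_0$ and $p_1$ exchanged. Finally, $\Psi_\epsilon(\delta_2)\le e^{\epsilon^2/2}\sqrt{\delta_2}$ is negligible.

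\emph{Part 2: Gaussian Data Receive Unit Weights.}
Take all weights equal to one. Whitening is then Gram--Schmidt orthogonalization of a Gaussian matrix, centered in (L), and produces a Haar-distributed frame. So $z_i$ has the law of $d$ coordinates of a uniform point on the sphere of radius $\sqrt{n'}$ in $\R^{n'}$. Here $n'=n-1$ in (L) and $n'=n$ in (R). The extra coordinate equals $1$ in (L), and is one further coordinate of this point in (R). Also $\omega_D\to1$ in probability.

We may thus write $z_i=(1+o(1))g$ on an overwhelming event, with $g$ standard normal. By Lemma~\ref{lem:score}(i),
\[
\E\sigma(g)^2\le2n^{-2}\E\|\Xi\|_F^2\to\tau^2\epsilon^2\J(\mu)/2<\epsilon_0^2,\qquad
\sum_k\E\Xi_{ik}^2\le\E\|\Xi\|^2=O(d^2).
\]
Truncate the coordinates of $g$ at $\frac12\log d$, which changes nothing on an overwhelming event. Each coordinate then affects $\sigma(g)^2$ by $\tilde O(1/d)$. By McDiarmid's inequality and a union bound over the records, $\operatorname{cost}_D(D)=0$ with probability tending to one. The algorithm then passes Step~2 with probability tending to one, and uses unit weights. It suffices to analyze Steps~4--6 with these weights.

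\emph{Part 3: Accuracy.}
In (L), $KVK^\top=T(L^{-1}VL^{-\top})T^\top$. In (R), $KVK^\top=T^{-\top}(L^\top VL)T^{-1}$. The middle factors tend to $I$ in operator norm, and their laws are free of $(\theta,V)$. So the ordered log-eigenvalues of $\hat V^{-1}V$ differ uniformly by $o_p(1)$ from those of $Y$ in (L), and from those of $-Y$ in (R). Lemma~\ref{lem:ensemble} gives (i).

Next, $n\|K(\theta^{DP}-\hat\theta)\|^2=nd^{-7/4}\|G\|^2=o_p(d)$. Together with (i), this gives (ii).

Given $(L,T)$, the vector $\sqrt n(\hat\theta-\theta)$ is centered normal. Its covariance is $V$ in (L) and $(LL^\top)^{-1}$ in (R). Hence $n\|K(\hat\theta-\theta)\|^2/d\to\int e^xd\mu$ in probability. If this limit is one, the coverage tends to one. In that case,
\[
\infl(\C)^2=(1+\eta)\exp\Bigl\{-\int x\,d\nu(\hat V,V)\Bigr\}\to(1+\eta)e^{\mathcal E(\mu)},
\]
which proves (iii). \qed

\section{Proofs of the Remaining Statements}

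\begin{proof}[Proof of Proposition~\ref{prop:curve}]
We have $\int\mu_a^3=I_{3/2}/I_{1/2}^3$ and $\mathcal E(\mu_a)=a-I_{3/2}/I_{1/2}$. Also $I_p'=pI_{p-1}$ for $p\in\{1/2,3/2\}$, and $I_{1/2}^2<I_{3/2}I_{-1/2}$ by Cauchy--Schwarz. Differentiating shows that $\int\mu_a^3$ strictly decreases and $\mathcal E(\mu_a)$ strictly increases.

As $a\to0$, $I_{1/2}\sim\pi a/\sqrt2$ and $I_{3/2}\sim3\pi a^2/(4\sqrt2)$. In \eqref{eq:param} this gives $\tau^2\sim a$ and $\log R\sim a/8$. As $a\to\infty$, $I_p\sim a^{p+1}/(p+1)$, which gives $\tau^2\sim10a^2/(9\pi^2)$ and $\log R\sim a/5$. The bijections and the asymptotics follow.

Any density $\mu$ satisfies $\mu^3\ge3\mu_a^2\mu-2\mu_a^3$ pointwise. By \eqref{eq:dual}, $\mathcal E(\mu)<\mathcal E(\mu_a)$ then implies $\J(\mu)>\J(\mu_a)$. So $\mu_a$ is optimal. Finally, $\int u'(a-u)_+^{1/2}dx=0$ gives $\int e^xd\mu_a=1$.
\end{proof}

\begin{proof}[Proof of the Upper Bound in Theorem~\ref{thm:main}]
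For $\tau'>\tau$, choose $a$ with $\J(\mu_a)=2/\tau'^2$. Theorem~\ref{thm:mech} with $\mu=\mu_a$ gives coverage tending to one, the stated accuracy of the center, and limiting inflation $\sqrt{1+\eta}\,R(\tau')$. By (A2), $\delta_d\le\delta$ for large $d$. Let $\eta\to0$ and $\tau'\downarrow\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
For Stein's loss, the lower bound follows from Theorem~\ref{thm:info} and Lemma~\ref{lem:tangent}. The upper bound follows from Theorem~\ref{thm:mech}(i) with $\mu=\mu_a$.

Suppose the eigenvalue ratio is at most $e^b$. The error spectrum then lies in an interval of length $b$, which we may take to be $[0,b]$ because $\J_\ell$ is translation invariant. Apply Lemma~\ref{lem:tangent} with trapezoidal densities that are constant on $[0,b]$ and approach the uniform density. Theorem~\ref{thm:info} gives $4\pi^2/(3b^2)\le2/\tau^2$, that is, $b\ge\pi\sqrt{2/3}\,\tau$.

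Conversely, let $b>\pi\sqrt{2/3}\,\tau$ and $\psi_k(x)=1-k^{-1}(2x/b)^2-(1-k^{-1})(2x/b)^{2k}$. The density proportional to $(\psi_k)_+^{1/2}$ is admissible and has support $[-b/2,b/2]$. Its free Fisher information tends to $4\pi^2/(3b^2)<2/\tau^2$ as $k\to\infty$. Apply Theorem~\ref{thm:mech}(i) with $k$ large.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

G.~Anderson, A.~Guionnet and O.~Zeitouni (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

M.~Avella-Medina, C.~Bradshaw and P.-L.~Loh (2023). Differentially private inference via noisy optimization. \emph{Annals of Statistics}.

G.~Borot and A.~Guionnet (2013). Asymptotic expansion of $\beta$ matrix models in the one-cut regime. \emph{Communications in Mathematical Physics}.

G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman and L.~Zakynthinou (2021). Covariance-aware private mean estimation without private covariance estimation. arXiv:2106.13329.

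G.~Brown, S.~B.~Hopkins and A.~Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250.

T.~T.~Cai, Y.~Wang and L.~Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.

Y.-W.~Chen, Y.~H.~Cho and J.~Awan (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.

J.~Dong, A.~Roth and W.~J.~Su (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}.

C.~Dwork and J.~Lei (2009). Differential privacy and robust statistics. \emph{STOC}.

C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman and L.~Zakynthinou (2026). Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

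M.~Hoffmann-Ostenhof, T.~Hoffmann-Ostenhof, A.~Laptev and J.~Tidblom (2008). Many-particle Hardy inequalities. \emph{Journal of the London Mathematical Society}.

W.~James and C.~Stein (1961). Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}.

G.~Kamath, A.~Mouzakis and V.~Singhal (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532.

V.~Karwa and S.~Vadhan (2018). Finite sample differentially private confidence intervals. \emph{ITCS}.

F.~McSherry and K.~Talwar (2007). Mechanism design via differential privacy. \emph{FOCS}.

A.~Montanari (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}.

S.~Narayanan (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

S.~Pandey, P.~Sarkar, P.-L.~Loh and D.~Mukherjee (2026). One-shot private confidence regions via resampling. arXiv:2610.08460.

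V.~S.~Portella and N.~J.~A.~Harvey (2024). Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.

P.~Raghavendra and N.~Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

C.~Villani (2000). A short proof of the ``concavity of entropy power''. \emph{IEEE Transactions on Information Theory}.

C.~Villani (2009). \emph{Optimal Transport: Old and New}. Springer.

D.~Voiculescu (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Communications in Mathematical Physics}.

Y.~Wang, D.~Kifer and J.~Lee (2019). Differentially private confidence intervals for empirical risk minimization. \emph{Journal of Privacy and Confidentiality}.

\endgroup
\end{document}
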